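\documentclass[reqno,10pt]{amsart}
\usepackage{amssymb}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\law}{\stackrel{\mathcal L}{\longrightarrow}}
\newcommand{\C}{\mathcal C}
\newcommand{\K}{\mathcal K}

\title[Limit laws related to mildly-explosive AR($p$)]
{Cauchy and non-Cauchy limit laws related to mildly-explosive autoregressive models of arbitrary order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the first-order least squares coefficient computed from an autoregression whose roots and order vary with the sample size. For nonnegative roots we prove a Cauchy approximation whose location and scale come from the best geometric fit to the impulse response. The roots need not be separated, share a rate, or all be explosive. For Gaussian noise, a Cauchy limit exists if and only if the error $\omega_n$ of the fit tends to zero. The Kolmogorov distance is then $O(\omega_n\log^2(1/\omega_n))$, uniformly in the order, and this rate is attained. For two real roots, the larger of which is mildly explosive, we find all limit laws and the exact threshold at which roots of opposite signs destroy the Cauchy law.
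\end{abstract}

\maketitle

\section{Introduction}

\noindent Autoregressions with a root slightly outside the unit circle are a standard model for episodes of rapid growth in economic time series. Their least squares estimator has a Cauchy limit which is insensitive to the law of the errors and to much of their dependence. We ask how far this remains true when the errors are themselves nonstationary. The basic example is
\begin{equation}\label{model}
X_k=\theta X_{k-1}+\varepsilon_k,\qquad \varepsilon_k=\rho\varepsilon_{k-1}+V_k,\qquad 1\le k\le n,
\end{equation}
where $X_0=\varepsilon_0=0$ and the $V_k$ are i.i.d.\ with mean zero and variance $\sigma^2\in(0,\infty)$. More generally, the errors may be autoregressive of order $p-1$. With $L$ the lag operator, the model is then
\begin{equation}\label{modelp}
(1-\lambda_1L)\cdots(1-\lambda_pL)X_k=V_k\quad(1\le k\le n),\qquad X_k=0\quad(k\le0).
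\end{equation}
All parameters, including $p$, may depend on $n$, and we usually suppress this index. The estimator is
\[
\hat\theta_n=\frac{\sum_{k=1}^nX_kX_{k-1}}{\sum_{k=1}^nX_{k-1}^2},\qquad 0/0:=0.
\]

For $p=1$, a fixed explosive root and Gaussian noise, the Cauchy law is due to White \cite{White} and Anderson \cite{Anderson}. Blumensaat \cite{Blu} recently extended Anderson's theory to dependent errors with bounded second moments. A root at distance $O(1/n)$ from unity leads instead to Brownian functionals (Chan \& Wei \cite{CW}).

Between these regimes, Phillips \& Magdalinos \cite{PM} obtained the Cauchy law for $\theta=1+\gamma/k_n$, where $\gamma>0$, $k_n\to\infty$ and $k_n=o(n)$. Magdalinos \cite{Mag} allowed long memory, and Lui, Xiao \& Yu \cite{LXY} anti-persistence; a recent FirstView article in {\it Econometric Theory} treats such errors in one framework. Magdalinos \& Petrova \cite{MP} allowed general drifting explosive roots and arrays of short memory errors. Jiang, Wan \& Yang \cite{JWY} proved Cram\'er-type moderate deviations in the Gaussian AR(1) model. Correctly specified regressions with several drifting roots, which give a different estimator, are studied by Phillips \& Lee \cite{PL} and Shin \cite{Shin}.

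Nabeya \& Perron \cite{NP} analysed (\ref{model}) with both roots local to unity. The work closest to ours is that of Jiang, Yu \& Yang \cite{JYY}, who took $|\theta|=1+\gamma_1/k_n$ and $|\rho|=1+\gamma_2/k_n$ with fixed $\gamma_1,\gamma_2>0$. For positive roots they found three Cauchy limits, according to the sign of $\gamma_1-\gamma_2$. For opposite signs they found a Cauchy limit when $\gamma_1\ne\gamma_2$ and $k_n$ is a power of $n$. They asked what happens when the roots have different rates or lie on different sides of unity.

We replace their three limits by one theorem, valid for any number of nonnegative roots in any configuration. It comes with an error bound and, for Gaussian noise, a converse. We also answer their questions whenever the root of larger modulus is mildly explosive. The answer includes several non-Cauchy laws.

Section 2 states and discusses the results, and Section 3 gives examples showing that they are sharp. Section 4 derives the theorems from six lemmas, which are proved in Section 5.

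\section{Results and discussions}

\subsection{Main results}
Write $X_k=\sum_{j<k}\psi_jV_{k-j}$, where $\sum_{j\ge0}\psi_jz^j=\prod_i(1-\lambda_iz)^{-1}$ and $\psi_j=0$ for $j<0$. Put $a_n^2=\sum_{j<n}\psi_j^2$. In $\ell^2(\{0,1,\dots\})$ consider the unit vectors
\[
m=(\psi_{n-1-j}/a_n)_{j\ge0},\qquad u^{(w)}=\big(\sqrt{1-w^2}\,w^j\big)_{j\ge0}\quad(0\le w<1),
\]
and define
\begin{equation}\label{omega}
\omega_n=\min_{0\le w<1}\operatorname{dist}(m,\mathbb Ru^{(w)}),\qquad c_n=1/w\ \text{ for any minimizer }w.
\end{equation}
Thus $c_n$ is the growth factor of the geometric sequence that best fits the impulse response, and $\omega_n$ is the relative error of the fit. The minimum is attained because $\langle m,u^{(w)}\rangle\to0$ as $w\to1$. It is not attained at $w=0$ if $m_0m_1>0$. Let $\C$ be a standard Cauchy variable, and set
\[
T_n=\frac{\hat\theta_n-c_n}{(c_n^2-1)\,\omega_n},\qquad \K_n=\sup_x|P(T_n\le x)-P(\C\le x)|.
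\]
We say that $\hat\theta_n$ {\it has a Cauchy limit} if $(\hat\theta_n-x_n)/y_n\law\C$ for some deterministic $x_n$ and $y_n>0$.

\begin{thm}\label{thm1}
Fix $K\ge1$. In model (\ref{modelp}), let $n\ge2$, $1\le p\le n$, $0\le\lambda_i\le K$ and $\lambda:=\max_i\lambda_i>0$. The following hold with a constant $M$ depending only on $K$.

\noindent(1) If the noise is Gaussian, then
\[
\K_n\le M\omega_n\log^2(e/\omega_n),
\]
and $\hat\theta_n$ has a Cauchy limit if and only if $\omega_n\to0$.

\noindent(2) If $\beta:=E|V_1|^3/\sigma^3<\infty$, then
\[
\K_n\le M\big(\sqrt{\omega_n}\log(e/\omega_n)+\beta\sqrt{c_n-1}\big).
\]
With only a finite variance, $T_n\law\C$ whenever $\omega_n\to0$ and $c_n\to1$. This convergence persists, with the same $c_n$ and $\omega_n$, if $V_k$ is replaced by $\sum_{i=0}^{k-1}\phi_iV_{k-i}$ for a fixed sequence with $\sum|\phi_i|<\infty$ and $\sum\phi_i\ne0$.

\noindent(3) The ratio $b_n=\psi_{n-1}/\psi_{n-2}$ satisfies $\lambda\le b_n\le\lambda(1+\frac{p-1}{n-1})$. If $b_n>1$, then
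\[
\omega_n\le\frac{5p}{(n\log b_n)^2}.
\]
If $\omega_n\to0$, then $c_n-1\sim b_n-1$ and $n(b_n-1)\to\infty$.
\end{thm}

\begin{cor}\label{cor}
In the setting of Theorem \ref{thm1}:

\noindent(1) if $1<\lambda\to1$, $p=o(n)$ and $p=o(n^2(\lambda-1)^2)$, then $T_n\law\C$, wherever the other roots lie in $[0,\lambda]$;

\noindent(2) for Gaussian noise and bounded $p$, there is a Cauchy limit if and only if $n(\lambda-1)\to\infty$;

\noindent(3) for Gaussian noise and $\min_i\lambda_i\ge1$, there is a Cauchy limit if and only if $p+n(\lambda-1)\to\infty$.
\end{cor}

We now return to model (\ref{model}) and allow either sign. Put $\delta=\theta-1$ and
\begin{gather*}
\chi_j=\sum_{i=0}^j\theta^{-i-1}\rho^{j-i},\qquad v_n^2=\sum_{j=0}^{n-1}\chi_j^2,\qquad q_n=\sum_{j=0}^{n-1}(n-j)\rho^{2j},\\
\kappa_n=\frac{q_n}{2a_nv_n},\qquad L_n=\frac{a_n}{2\delta v_n}(\hat\theta_n-\theta).
\end{gather*}
For real $\gamma$, let $O_\gamma(t)=\int_0^te^{\gamma(t-s)}dW(s)$, where $W$ is a standard Brownian motion, and let
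\[
\eta_\gamma=\frac{O_\gamma(1)}{(EO_\gamma(1)^2)^{1/2}},\qquad \Gamma_\gamma=\frac{\int_0^1O_\gamma^2}{E\int_0^1O_\gamma^2}.
\]
For $\gamma=\pm\infty$, let $\eta_\gamma$ be standard normal, $\Gamma_{-\infty}=1$ and $\Gamma_\infty=\eta_\infty^2$. Let $\xi$ be standard normal and independent of these variables.

\begin{thm}\label{thm2}
In model (\ref{model}), let $|\rho|\le\theta$, $\delta\to0$ and $n\delta\to\infty$.

\noindent(1) If $(\rho-1)/\delta\to\alpha\in(0,1]$, then
\[
\frac{\delta\psi_{n-1}^2}{(\theta\rho)^n}\Big(\hat\theta_n-\frac{\psi_{n-1}}{\psi_{n-2}}\Big)\law\frac{3+\alpha+2\alpha^{-1/2}\C}{(1+\alpha)^2}.
\]

\noindent(2) If $\rho\ge0$ and $\limsup(\rho-1)/\delta\le0$, then $L_n\law\C$.

\noindent(3) If $\rho<0$, $|\rho/\theta|^n\to0$, $n(|\rho|-1)\to\gamma\in[-\infty,\infty]$ and $\kappa_n/(1+\kappa_n)\to\kappa\in[0,1]$, then
\[
\frac{L_n}{1+\kappa_n}\law(1-\kappa)\frac{\eta_\gamma}{\xi}-\kappa\frac{\Gamma_\gamma}{\xi^2}.
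\]

\noindent(4) If $\rho<0$ and $|\rho/\theta|^n\to\tau\in(0,1]$, then
\[
\hat\theta_n\law\frac{1-\tau^2\C^2}{1+\tau^2\C^2}.
\]
When $\rho<0$, the estimator has a Cauchy limit if and only if $\kappa_n\to0$.
\end{thm}

Every parameter sequence allowed in Theorem \ref{thm2} has a subsequence falling under one of the four cases, so the list is complete.

\begin{rmk}
Part (1) of Theorem \ref{thm2} contains Theorem 2.1 of \cite{JYY}. Take $\theta=1+\gamma_1/k_n$, $\rho=1+\gamma_2/k_n$ and $\alpha=\gamma_2/\gamma_1$. If $\alpha<1$, then $\psi_{n-1}\sim\theta^n/(\theta-\rho)$ and $b_n-\theta\sim(\theta-\rho)(\rho/\theta)^n$, so
\[
k_n(\theta/\rho)^n(\hat\theta_n-\theta)\law(\gamma_1-\gamma_2)\frac{4+2(1-\alpha)\alpha^{-1/2}\C}{(1+\alpha)^2}.
\]
This is their part (1). Exchanging the roots gives their part (2), where a factor $\gamma_2$ is missing from the denominator of the printed constant. If $\rho=\theta$, we get $\delta n^2(\hat\theta_n-\frac{n}{n-1}\theta)\law1+\C/2$, which is their part (3). Our statement also covers roots that merge at any intermediate speed.
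\end{rmk}

\subsection{Discussions}

\begin{enumerate}
\item The condition $|\rho|\le\theta$ costs no generality. The process $X$ is symmetric in its roots, and replacing $X_k$ by $(-1)^kX_k$ changes the sign of $\hat\theta_n$ and of every root. Our proofs only use that the $V_k$ are independent and that each has the law of $V_1$ or of $-V_1$. So the results transfer without the symmetry assumption on the noise made for this purpose in \cite{JYY}.

\item Theorem \ref{thm1} explains the bias observed in \cite{JYY}. The estimator follows the growth rate of the impulse response at lag $n$, to which all the roots contribute. By Corollary \ref{cor}(3), a growing number of exact unit roots gives a Cauchy limit with no explosive root at all.

\item Further fixed roots inside the unit disc, negative or complex, are covered by the filter in Theorem \ref{thm1}(2). Moreover, Lemmas \ref{geom} and \ref{kolm} hold for arbitrary real weights $\psi_j$. They give $T_n\law\C$ for every Gaussian linear process with $nc_n\omega_n\to0$.

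\item We do not classify the limits when complex roots compete with the dominant one, or when neither root in (\ref{model}) is explosive. We do not claim that the rate in Theorem \ref{thm1}(2) is optimal. As in \cite{JYY}, the normalizations depend on the unknown roots.
\end{enumerate}

\section{Examples}

\noindent We illustrate the results by exact calculations rather than simulations. In asymptotic arguments, $M$ denotes a positive constant independent of $n$.

\subsection*{Opposite signs}
Let $\theta=1+\gamma_1/k_n$ and $\rho=-1-\gamma_2/k_n$, with $k_n\to\infty$ and $k_n=o(n)$. If $\gamma_1>\gamma_2>0$, then $q_n\asymp k_n^2\rho^{2n}$ and $a_nv_n\asymp k_n|\theta\rho|^n$. So a Cauchy limit exists exactly when $k_n|\rho/\theta|^n\to0$. This condition appears as a sufficient one in the proofs of \cite{JYY}. For $k_n=n/\log n$ it means $\gamma_1-\gamma_2\ge1$, and for a smaller gap $L_n/\kappa_n\law-\C^2$. If $\gamma_1=\gamma_2>0$, then $\hat\theta_n$ converges in law to the arcsine distribution on $[-1,1]$.

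\subsection*{The growth of the order}
In Corollary \ref{cor}(1), the condition $p=o(n^2(\lambda-1)^2)$ cannot be relaxed to $p=O(n^2(\lambda-1)^2)$. Take Gaussian noise, $\delta=n^{-3/4}$, $\lambda=e^\delta$ and $p-1=\lfloor\sqrt n\rfloor$, and let the other roots equal $\lambda n/(n+p-1)$. Then $\psi_t$ is proportional to $\lambda^tP(Y\le t)$, where $Y$ is a sum of $p-1$ i.i.d.\ geometric variables with $EY=n$ and $\operatorname{Var}Y\sim\delta^{-2}$. By the central limit theorem and dominated convergence, a multiple of $y\mapsto m_{\lfloor y/\delta\rfloor}$ converges in $L^2(0,\infty)$ to $e^{-y}P(\xi>y)$. This function is not exponential. Hence $\omega_n\not\to0$, and there is no Cauchy limit.

\subsection*{The Gaussian rate}
The bound in Theorem \ref{thm1}(1) is attained for $p=1$, $\sigma=1$ and $\lambda=\theta=1+\delta$, with $\delta=n^{-1/2}$. We use the notation and lemmas of Section 4. Here $b=\theta$, $c^{-n}\le\omega\le\theta^{-n}$ and $n|c-\theta|\le Mn\delta\omega\to0$. So $\omega\sim\theta^{-n}$, and $t:=n\delta\omega\sim\omega\log(1/\omega)$.

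The only nonzero entry of $\tilde d$ is $\tilde d_{n-1}=1/a_n$. Hence $\langle\tilde g,u\rangle=nc^{-n}\sqrt{1-c^{-2}}/a_n=O(t\omega)$. By (\ref{dec}), $\{\hat\theta_n\le\theta\}=\{T_n\le x\}$ for some $x=O(t)$.

Now apply Lemma \ref{ident} with $\theta$ in place of $c$. The same event is $\{X_nZ_n\le R\}$, and $R\ge\sum V_k^2/(2\theta)\ge n/4$ with probability at least $1-e^{-n/M}$. The product of the standard deviations of $X_n$ and $Z_n$ is of order $n/t$, and their covariance is $n/\theta$. The density of their standardized product has a logarithmic singularity at zero, so
\[
P(T_n\le x)\ge\tfrac12-Mt+M^{-1}t\log(1/t)-e^{-n/M}.
\]
It follows that $\K_n\ge M^{-1}\omega\log^2(1/\omega)$ for large $n$.

\section{Proofs of main results}

\subsection{Some preliminary lemmas}
We may assume that $\sigma=1$. The first lemma is an exact form of the decomposition into forward and backward averages used in \cite{Anderson} and \cite{PM}. It holds for every $c>1$, whether or not $c$ is a root, and its remainders are nonnegative.

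\begin{lem}\label{ident}
Let $c>1$, $e_k=X_k-cX_{k-1}$, $Z_0=0$ and $cZ_k=Z_{k-1}+e_k$. With sums over $1\le k\le n$, put
\[
S=\sum X_{k-1}^2,\quad Q=\sum e_k^2,\quad U=Z_n^2+(c^2-1)\sum Z_k^2,\quad R=\frac{Q+U}{2c}.
\]
Then
\begin{equation}\label{id}
(\hat\theta_n-c)S=X_nZ_n-R,\qquad (c^2-1)S=X_n^2-2cX_nZ_n+U.
\end{equation}
\end{lem}

Unless stated otherwise, $c=c_n$, $w=1/c$, $\omega=\omega_n$, $b=b_n$ and $u=u^{(w)}$. Let $(Bx)_j=x_{j+1}$, and define
\[
\Lambda=(c-B)^{-1}=\sum_{i\ge0}w^{i+1}B^i,\qquad d=(I-cB)m,\qquad g=\Lambda d.
\]
With $V=(V_1,\dots,V_n,0,\dots)$ we have, for $0\le i\le n$,
\begin{equation}\label{rep}
X_{n-i}=a_n\langle B^im,V\rangle,\quad e_{n-i}=a_n\langle B^id,V\rangle,\quad Z_{n-i}=a_n\langle B^ig,V\rangle.
\end{equation}
The relative size of the remainder and the largest weight of a single innovation are measured by
\begin{gather}
\Delta=\frac{ER}{a_n^2\omega}=\frac1{2c\omega}\Big(\|g\|^2+\sum_{i\ge0}\big(\|B^id\|^2+(c^2-1)\|B^ig\|^2\big)\Big),\label{Delta}\\
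\nu=\max_j|m_j|+\max_j|g_j|/\omega.\nonumber
\end{gather}

The next two lemmas hold for any real weights with $c<\infty$. The operator $\Lambda(I-cB)$ is a Blaschke factor, and the orthogonality below is the classical optimality condition for rational $L^2$ approximation; see Meier \& Luenberger \cite{ML}.

\begin{lem}\label{geom}
We have $\|g\|=\omega\ge c^{-n}$, $\langle g,u\rangle=0$, $|\langle m,g\rangle|\le\omega^2$ and $\|B^ig\|\le\|B^im\|$. Moreover $c\omega/2\le\Delta\le3nc\omega$.
\end{lem}

\begin{lem}\label{kolm}
Let $\Delta\le1$. For an absolute constant $M$,
\[
\K_n\le M\big(\sqrt{\Delta\log(e/\Delta)}+\beta\nu\big),
\]
and for Gaussian noise $\K_n\le M\Delta\log(e/\Delta)$. If $\Delta\to0$ and $\nu\to0$, then $\K_n\to0$ without a third moment.
\end{lem}

To bound $\Delta$ we must exclude cancellation in the smoothing $g=\Lambda d$. This is where the signs of the roots enter.

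\begin{lem}\label{shape}
Let the roots be nonnegative, $\lambda>0$ and $r_t=\psi_t/\psi_{t-1}$ for $t\ge1$.

\noindent(1) The sequence $(r_t)$ is nonincreasing and convex, and $\|B^{i+j}m\|\le\|B^im\|\,\|B^jm\|$.

\noindent(2) We have $\lambda\le r_t\le\lambda\frac{t+p-1}t$ and $\frac{r_t}{r_{t+1}}\le1+\frac{p-1}{t(t+p)}$. If $\min_i\lambda_i\ge1$, then $r_t\ge\frac{t+p-1}t$.

\noindent(3) If $b>1$ and $z=(b^{-j})_{j\ge0}$, then $\|m/m_0-z\|\le5p(n\log b)^{-2}\|z\|$.
\end{lem}

\begin{lem}\label{key}
In the setting of Theorem \ref{thm1} there are $\omega_0>0$ and $M$, depending only on $K$, such that $\omega\le\omega_0$ implies
\[
|c-b|\le M(c-1)\omega,\quad \Delta\le M\omega\log(e/\omega),\quad \nu+\|d\|/\omega\le M\sqrt{c-1}.
\]
Furthermore, the vectors $\tilde d=(I-bB)m$ and $\tilde g=\Lambda\tilde d$ then satisfy
\begin{equation}\label{dec}
\Big\|\tilde g-g-\frac{c-b}{c^2-1}u\Big\|\le M\omega^2.
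\end{equation}
\end{lem}

For the converse, note that $S=a_n^2\|HV\|^2$, where $H=(m_{i+j+1})_{i,j\ge0}$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $H^2/\operatorname{tr}H^2$.

\begin{lem}\label{rank}
In the setting of Theorem \ref{thm1}, if $\mu_1+\mu_2\to1$, then $\omega\to0$.
\end{lem}

\subsection{Proof of Theorems \ref{thm1} and \ref{thm2}}

\begin{proof}[Proof of part (1) in Theorem \ref{thm1}]
For small $\omega$ the bound follows from Lemmas \ref{kolm} and \ref{key}. For other $\omega$ it is trivial once $M$ is large. It remains to prove necessity.

Suppose that $Y_n=(\hat\theta_n-x_n)/y_n\law\C$. Write $S'=S/ES=\sum\mu_i\zeta_i^2$ with independent standard normal $\zeta_i$. The variables $Y_nS'$ are Gaussian quadratic forms and are tight. Since all moments of such forms are comparable, the Paley--Zygmund inequality shows that they are bounded in $L^5$.

Suppose that $1-\mu_1-\mu_2\ge h>0$ along a subsequence. Three independent draws from $(\mu_i)$ are then distinct with probability at least $h^2$, that is, $6\sum_{i<j<k}\mu_i\mu_j\mu_k\ge h^2$. Hence
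\[
Ee^{-tS'}=\prod_i(1+2t\mu_i)^{-1/2}\le(1+h^2t^3)^{-1/2}.
\]
Integrating against $t^{1/4}dt$ shows that $1/S'$ is bounded in $L^{5/4}$. By H\"older's inequality $E|Y_n|$ is bounded along the subsequence. This contradicts Fatou's lemma, as $E|\C|=\infty$. So $\mu_1+\mu_2\to1$, and Lemma \ref{rank} applies.
\end{proof}

\begin{proof}[Proof of part (2) in Theorem \ref{thm1}]
For independent noise, combine Lemmas \ref{kolm} and \ref{key}. Filtering the noise replaces $m,d,g$ in (\ref{rep}) by their images under $\phi(B)=\sum\phi_iB^i$. Therefore $ER\le(\sum|\phi_i|)^2a_n^2\omega\Delta=o(a_n^2\omega)$, and $0\le U\le2cR$.

By Lemma \ref{key}, $(I-B)m=d+(c-1)Bm$ has norm $o(1)$, and $(I-B)g=d-(c-1)g$ has norm $o(\omega)$. Also
\[
\|\phi(B)x-\phi(1)x\|\le\sum_i|\phi_i|\min\{2\|x\|,\ i\|(I-B)x\|\}.
\]
It follows that
\[
a_n^{-1}(X_n,Z_n/\omega)=\phi(1)\big(\langle m,V\rangle,\langle g,V\rangle/\omega\big)+o_p(1).
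\]
By Lindeberg's theorem and Lemma \ref{geom}, the pair in brackets converges to two independent standard normals. Now (\ref{id}) gives $T_n\law\C$.
\end{proof}

\begin{proof}[Proof of part (3) in Theorem \ref{thm1} and of Corollary \ref{cor}]
The bounds on $b=r_{n-1}$ are in Lemma \ref{shape}(2). Since $\omega\le\operatorname{dist}(m,\mathbb Rz)=\operatorname{dist}(z,\mathbb Rm)/\|z\|$, Lemma \ref{shape}(3) gives the bound on $\omega$. The last assertion follows from Lemma \ref{key} and $\omega\ge c^{-n}$.

For the corollary, use $b\ge\lambda$ and $n(b-1)\le n(\lambda-1)+2Kp$. When $\min\lambda_i\ge1$, use also $n\log b\ge(p-1)/2$, which follows from Lemma \ref{shape}(2).
\end{proof}

\begin{proof}[Proof of part (1) in Theorem \ref{thm2}]
By Theorem \ref{thm1}, $\omega\to0$, $c-1\sim b-1\sim\delta$ and $T_n\law\C$. Lemma \ref{shape}(3) gives $m_0\sim\sqrt{2\delta}$. From $\psi_t=(\theta^{t+1}-\rho^{t+1})/(\theta-\rho)$, and by continuity if $\rho=\theta$,
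\[
\tilde d_j=m_0\,\frac{(\theta\rho)^{n-1-j}\psi_{j-1}}{\psi_{n-1}\psi_{n-2}},\qquad0\le j<n.
\]
If $\delta j\to y$, then $\delta(\theta\rho)^{-j}\psi_{j-1}\to\varphi(y):=(e^{-\alpha y}-e^{-y})/(1-\alpha)$. Here and below, the value at $\alpha=1$ is defined by continuity. The left side is at most $\delta j\rho^{-j}$.

Embed $\ell^2$ isometrically in $L^2(0,\infty)$ by $x\mapsto\delta^{-1/2}x_{\lfloor y/\delta\rfloor}$, and put $h_n=(\theta\rho)^n/(\delta\psi_{n-1})^2$. By dominated convergence, $u\to\sqrt2e^{-y}$ and
\[
\frac{\tilde g}{h_n}\to\sqrt2\int_0^\infty e^{-s}\varphi(y+s)\,ds=\frac{\sqrt2}{1-\alpha}\Big(\frac{e^{-\alpha y}}{1+\alpha}-\frac{e^{-y}}2\Big)
\]
in $L^2$. Recall that $g\perp u$ and $\|g\|=\omega$. Taking in (\ref{dec}) first the component orthogonal to $u$ and then the component along $u$, we get
\[
\omega\sim\frac{h_n}{\sqrt\alpha(1+\alpha)^2},\qquad\frac{c-b}{c^2-1}\sim\frac{(3+\alpha)h_n}{2(1+\alpha)^2}.
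\]
Insert these in $\hat\theta_n-b=c-b+(c^2-1)\omega T_n$.
\end{proof}

For the remaining parts we apply Lemma \ref{ident} with $c=\theta$. Then $e_k=\varepsilon_k$, $Z_k=\sum_{j<k}\chi_jV_{k-j}$ and $EQ=q_n$. Put $\xi_n=X_n/a_n$ and $\zeta_n=Z_n/v_n$. If
\begin{equation}\label{small}
v_n=o(a_n),\qquad EU=o(a_n^2),\qquad EU=o(a_nv_n+q_n),
\end{equation}
then (\ref{id}) gives, on $\{S>0\}$,
\begin{equation}\label{Ln}
\frac{L_n}{1+\kappa_n}=\frac{(\xi_n\zeta_n-\kappa_nQ/q_n)/(1+\kappa_n)+o_p(1)}{\xi_n^2+o_p(1)}.
\end{equation}
In each case below, the normalized $S$ has an almost surely positive limit, so $P(S=0)\to0$.

\begin{proof}[Proof of part (2) in Theorem \ref{thm2}]
Let $\bar\rho=\max(1,\rho)=1+o(\delta)$. Since $(\rho/\theta)^n\to0$, we have $a_n\asymp\theta^n\delta^{-1/2}/(\theta-\rho)$ and $\psi_j/a_n\le M\sqrt\delta\,\theta^{j-n}$. Also, for $j<n$,
\[
\chi_j\le\bar\rho^n\min\{1/\delta,\ 1/(1-\rho)_+\}\le2\bar\rho^n/(\theta-\rho).
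\]
Hence $n\delta v_n/a_n\le M(n\delta)^{3/2}(\bar\rho/\theta)^n\to0$. Clearly $EU\le Mn\delta v_n^2$. As the terms of $\chi_j$ are nonnegative,
\[
v_n^2\ge\sum_{l<n}\rho^{2l}\sum_{i<n-l}\theta^{-2i-2}\ge M^{-1}\sum_{l<n}\rho^{2l}\min(n-l,1/\delta)\ge\frac{q_n}{Mn\delta}.
\]
So (\ref{small}) holds and $\kappa_n\to0$.

Next, $\chi_{j+1}\ge\chi_j/\theta$. Comparing $\chi_j$ with its $\lfloor1/\delta\rfloor$ successors gives $\chi_j\le M\sqrt\delta\,v_n$ for $j<3n/4$. Lemma \ref{shape}(2), for the roots $\rho$ and $1/\theta$, gives $\chi_j/\chi_{j-1}\le1+o(\delta)$ for $j\ge n/2$. Comparing $\chi_j$ with its $\lfloor N/\delta\rfloor$ predecessors, for arbitrary fixed $N$, gives $\chi_j=o(\sqrt\delta\,v_n)$ uniformly for $3n/4\le j<n$.

Consequently $E\xi_n\zeta_n=\sum_{j<n}\psi_j\chi_j/(a_nv_n)\to0$, and the weights of $\xi_n$ and $\zeta_n$ are uniformly small. Lindeberg's theorem and (\ref{Ln}) complete the proof.
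\end{proof}

\begin{proof}[Proof of the rest of Theorem \ref{thm2}]
Let $\rho<0$, $A_n=\sum_{j<n}\theta^jV_{n-j}$ and $s_n^2=E\varepsilon_n^2=\sum_{j<n}\rho^{2j}$. Then $EA_n^2\sim\theta^{2n}/(2\delta)$ and
\begin{equation}\label{pf}
X_n=\frac{\theta A_n-\rho\varepsilon_n}{\theta-\rho},\qquad\chi_j=\frac{\theta^{-j-1}-\rho^{j+1}}{1-\theta\rho},
\end{equation}
where both denominators eventually lie in $[1,3]$. Summing geometric series gives
\begin{gather*}
v_n^2\asymp\delta^{-1}+s_n^2,\qquad|EA_nZ_n|\le M(n+|\theta\rho|^n),\\
EU\le v_n^2+M(\delta q_n+n).
\end{gather*}
Since $|\rho|\le\theta$, we also have $\max_{j<n}|\chi_j|\le M\max(1,|\rho|^n)\le M\sqrt\delta\,v_n$. By Lindeberg's theorem, $A_n/(EA_n^2)^{1/2}$ and $\zeta_n$ converge jointly to independent standard normals.

Suppose that $n(|\rho|-1)\to\gamma$. If $\gamma>-\infty$, then $\rho\to-1$ and $\delta s_n^2\to\infty$. In that case (\ref{pf}) gives $Z_n=\varepsilon_n/2+o_p(s_n)$ and $v_n\sim s_n/2$. We claim that, for every $\gamma$,
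\begin{equation}\label{triple}
\big(A_n/(EA_n^2)^{1/2},\ \zeta_n,\ Q/q_n\big)\law(\xi,\eta_\gamma,\Gamma_\gamma).
\end{equation}
For infinite $\gamma$, use the identity
\[
(1-\rho^2)Q=\sum V_k^2+2\rho\sum\varepsilon_{k-1}V_k-\rho^2\varepsilon_n^2,
\]
in which $\sum\varepsilon_{k-1}V_k$ has mean zero and variance at most $ns_n^2$. If $\gamma=-\infty$, then $s_n^2=o(n)$, so $Q/q_n\to1$ in probability. If $\gamma=\infty$, then $n=o(s_n^2)$, so $Q/q_n=\varepsilon_n^2/s_n^2+o_p(1)$.

For finite $\gamma$, Donsker's theorem and summation by parts show that $n^{-1/2}(-1)^{\lfloor nt\rfloor}\varepsilon_{\lfloor nt\rfloor}$ converges to $O_\gamma$, as in \cite{CW}. The sign $(-1)^n$ is immaterial by symmetry. The first $\lfloor\sqrt{n/\delta}\rfloor=o(n)$ innovations determine the first coordinate in (\ref{triple}) up to $o_p(1)$, while deleting them changes the other two by $o_p(1)$. This gives independence in the limit and proves (\ref{triple}).

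In case (3), splitting the sums at $j=n/2$ gives
\begin{gather*}
s_n^2\le n\theta^n+M|\rho/\theta|^n\theta^{2n}/\delta=o(\theta^{2n}/\delta),\\
q_n\le n^2\theta^n+M|\rho/\theta|^n\theta^{2n}/\delta^2=o(\theta^{2n}/\delta^2).
\end{gather*}
Thus $a_n\asymp\theta^n/\sqrt\delta$, $\xi_n=A_n/(EA_n^2)^{1/2}+o_p(1)$ and $n=o(a_nv_n)$. So (\ref{small}) holds, and (\ref{Ln}) and (\ref{triple}) give the result.

In case (4), $|\rho|-1\sim\delta$, $\gamma=\infty$ and $s_n^2/EA_n^2\to\tau^2$. Up to $o_p(s_n)$ we have $X_n=(A_n+\varepsilon_n)/2$ and $Z_n=\varepsilon_n/2$. Since $n/\delta=o(q_n)$, (\ref{pf}) also gives $\sum Z_k^2=Q/4+o_p(q_n)$. Hence, up to $o_p(s_n^2)$, we have $(\theta^2-1)Q=\varepsilon_n^2$ and $U=\varepsilon_n^2/2$. By (\ref{id}),
\[
\hat\theta_n-\theta=-\frac{2\varepsilon_n^2}{A_n^2+\varepsilon_n^2}+o_p(1),
\]
which proves (4). In this case $\kappa_n\asymp1/\delta\to\infty$.

Finally, the limit in (3) is Cauchy if $\kappa=0$. If $\kappa>0$, it is less than $-x$ with probability at least $x^{-1/2}/M$ for large $x$, as one sees by restricting to $\Gamma_\gamma\ge1/2$, bounded $\eta_\gamma$ and $|\xi|\le x^{-1/2}/M$. The limit in (4) is bounded and nondegenerate. The last assertion of the theorem follows by passing to subsequences and using the convergence of types theorem.
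\end{proof}

\section{Technical appendix and proofs}

\begin{proof}[Proof of Lemma \ref{ident}]
The two recursions give
\begin{align*}
2ce_kZ_k&=c^2Z_k^2-Z_{k-1}^2+e_k^2,\\
X_kZ_k-X_{k-1}Z_{k-1}&=X_{k-1}e_k+e_kZ_k,\\
X_k^2-X_{k-1}^2&=(c^2-1)X_{k-1}^2+2cX_{k-1}e_k+e_k^2.
\end{align*}
Summing the first identity yields $\sum e_kZ_k=R$. Summing the other two then yields (\ref{id}), because $\sum X_{k-1}e_k=(\hat\theta_n-c)S$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{geom}]
For $x\in\ell^2$ and $y=\Lambda x$,
\[
\|x\|^2-\|\Lambda(I-cB)x\|^2=\|(c-B)y\|^2-\|(I-cB)y\|^2=(c^2-1)y_0^2=\langle x,u\rangle^2.
\]
Taking $x=m$ gives $\|g\|=\omega$, and taking $x=B^im$ gives $\|B^ig\|\le\|B^im\|$. Since $m_j=0$ for $j\ge n$, we have $\langle m,u\rangle^2\le1-w^{2n}$, that is, $\omega\ge c^{-n}$.

Let $G(w)=\sum m_jw^j$. At an interior maximum of $(1-w^2)G(w)^2$ we have $wG=(1-w^2)G'$. Therefore
\[
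\sum_jw^jg_j=w\sum_l(l+1)w^ld_l=wG+w^2G'-G'=0.
\]
It follows that $|\langle m,g\rangle|=|\langle m-\langle m,u\rangle u,g\rangle|\le\omega^2$. The lower bound on $\Delta$ comes from keeping only $i=0$ in (\ref{Delta}). For the upper bound, the sum has at most $n$ nonzero terms, and $\|d\|=\|(c-B)g\|\le(c+1)\omega$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{kolm}]
Divide $X$ by $a_n$, which does not change $\hat\theta_n$. We may assume that $\Delta$, and hence $c\omega$, is smaller than a suitable absolute constant. In this proof write
\[
\xi=X_n,\qquad\eta=Z_n/\omega=r\xi+\sqrt{1-r^2}\,\zeta,
\]
where $\xi$ and $\zeta$ are uncorrelated with unit variances. By Lemma \ref{geom}, $|r|\le\omega$. Let $F$ be the Cauchy distribution function. Its tails beyond $1/(4c\omega)$ are $O(\Delta)$, so by monotonicity it suffices to treat $|x|\le1/(4c\omega)$. Put
\[
x'=\frac{x}{1+2c\omega x},\qquad y=\frac{x'-r}{\sqrt{1-r^2}},\qquad D=\xi(\zeta-y\xi).
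\]
For $x\ne0$, the numbers $x$ and $x'$ have the same sign and $1/x'-1/x=2c\omega$. Hence $|F(y)-F(x)|\le M\Delta$.

By (\ref{id}), when $S>0$ the inequality $T_n\le x$ is equivalent to
\[
(1+2c\omega x)\sqrt{1-r^2}\,D\le R/\omega+xU.
\]
When $S=0$, the two sides are equal. Since $|xU|\le R/(2\omega)$, we obtain
\begin{equation}\label{comp}
|P(T_n\le x)-P(D\le0)|\le P(|D|\le4R/\omega).
\end{equation}

Suppose first that the noise is Gaussian. Then $P(D\le0)=F(y)$. Conditioning on $\xi$ gives $P(|D|\le t)\le f(t):=E\min(1,t/|\xi|)$. The function $f$ is increasing and concave, and $f(t)\le Mt\log(e/t)$ for $t\le1$.

Now $R/\omega$ is a nonnegative quadratic form in $V$ with trace $\Delta$. Splitting $V$ into its projection on the plane spanned by $m,g$ and the orthogonal part gives
\[
R/\omega\le2\Delta(\xi^2+\zeta^2)+2R',
\]
where $R'\ge0$ is independent of $(\xi,\zeta)$ and $ER'\le\Delta$. Let $h=16\Delta$. By Jensen's inequality, the right side of (\ref{comp}) is at most
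\[
f(h)+P\big(|\C-y|\le h(1+\C^2)\big).
\]
We have $P(|\C|>1/(4h))\le Mh$. If $|t|\le1/(4h)$ and $|t-y|\le h(1+t^2)$, then $|t-y|\le h+|t|/4$, so $1+t^2\asymp1+y^2$. Such $t$ form a set of length at most $Mh(1+y^2)$, on which the Cauchy density is at most $M/(1+y^2)$. The last probability is therefore at most $Mh$, which proves the Gaussian bound.

For general noise, let $\beta_n$ be the supremum, over convex sets, of the absolute difference between the law of $(\xi,\zeta)$ and the standard normal law. For $t\ge0$, each of $\{D>t\}$ and $\{D<-t\}$ corresponds to a disjoint union of two convex sets. So (\ref{comp}) and Markov's inequality give
\[
\K_n\le M\big(\Delta+\beta_n+f(t)+\Delta/t\big).
\]
Take $t^2=\Delta/\log(e/\Delta)$. Bentkus \cite{Ben} proved that, for a sum of independent centred vectors $Y_j\in\mathbb R^2$ whose total covariance is the identity, the convex set distance to the standard normal law is at most $M\sum E|Y_j|^3$. Here this gives $\beta_n\le M\beta\nu$. With only a finite variance and $\nu\to0$, Lindeberg's theorem gives $\beta_n\to0$, because weak convergence to the standard normal law is uniform over convex sets.
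\end{proof}

\begin{proof}[Proof of Lemma \ref{shape}]
(1) For the single root $\lambda$ we have $r_t\equiv\lambda$. We add the other roots one at a time. Adding $\mu\ge0$ gives weights $\psi'_t=\mu\psi'_{t-1}+\psi_t$, with ratios $r'_t=\mu+x_t$, where $x_t=\psi_t/\psi'_{t-1}>0$. Put $D_t=x_t-x_{t+1}$ and $y_t=D_t/x_t$ for $t\ge1$, and $y_0=1$. Then $r_t=x_t+\mu(1-y_{t-1})$, so
\begin{align}
r_t-r_{t+1}&=D_t(1+\mu/x_t)-\mu y_{t-1},\label{d1}\\
r_t-2r_{t+1}+r_{t+2}&=D_t-D_{t+1}-\mu(y_{t-1}-2y_t+y_{t+1}).\label{d2}
\end{align}
Both left sides are nonnegative by the induction hypothesis. From (\ref{d1}) and $y_0=1$ we get $D_t\ge0$ successively for all $t$. Thus $r'$ is nonincreasing, and $r'_t\ge r_t$.

Suppose that $t$ is the first index with $D_{t+1}>D_t$. Then
\[
y_{t-1}+y_{t+1}\ge\frac{D_t}{x_t+D_t}+\frac{D_t}{x_t-D_t}\ge2y_t,
\]
which makes the right side of (\ref{d2}) negative. Hence no such $t$ exists, and $r'$ is convex.

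By monotonicity of $(r_t)$, the ratio $m_{l+j}^2/m_l^2$ is nonincreasing in $l<n$. Its average with weights $m_l^2$ over $l\ge i$ is thus at most its average over $l\ge0$. This is the stated inequality for the norms.

(2) The induction also proved $r_t\ge\lambda$. We use the classical formula $t!\,\psi_t=E(\sum\lambda_iE_i)^t$, with independent standard exponential $E_i$, which follows by comparing generating functions; see \cite[Lemma 12]{Sra}. Since $Y=\sum\lambda_iE_i/\sum E_i$ is independent of $\sum E_i$,
\[
r_t=\frac{t+p-1}{t}\cdot\frac{EY^t}{EY^{t-1}}.
\]
The last ratio lies in $[\min\lambda_i,\lambda]$, and it is nondecreasing in $t$ by the Cauchy--Schwarz inequality. The remaining claims follow.

(3) For $j<n$ we have $m_j/m_0=\prod_{i<j}r_{n-1-i}^{-1}\le b^{-j}$. For $t\ge n/2$, part (2) gives $r_t/r_{t+1}\le\exp(4p/n^2)$. Hence $m_j/m_0\ge b^{-j}\exp(-2pj^2/n^2)$ for $j\le n/2$, and so
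\[
0\le b^{-j}-m_j/m_0\le4pj^2n^{-2}b^{-j}.
\]
For $j>n/2$ this holds as well, since $4pj^2/n^2>1$. A geometric variable is the integer part of an exponential one, so $\sum j^4b^{-2j}\le24(2\log b)^{-4}\|z\|^2$. The claim follows because $\sqrt{24}<5$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{key}]
All constants depend only on $K$, and $\omega_0$ is taken small enough at each step. Write $m=\sqrt{1-\omega^2}\,u+h$, where $\|h\|=\omega$. Since $m_0=bm_1\le2Km_1$,
\[
\sqrt{(1-\omega^2)(1-w^2)}\,(1-2Kw)\le(1+2K)\omega,
\]
which forces $c\le4K$. Let $J=\lceil1/\log c\rceil$. Then $e\le c^J\le M$, $J\asymp1/(c-1)$ and $\|\Lambda\|\le MJ$.

{\it Step 1: the ratios near $j=0$.} The sequence $\varrho_j=m_j/m_{j+1}=r_{n-1-j}$, $0\le j\le n-2$, is nondecreasing and convex, and $\varrho_0=b$. For $i=0,2,4,6$, choose $t_i\in[iJ,(i+1)J)$ with $|h_{t_i}|\le\omega/\sqrt J$. As $u_{t_i}\asymp J^{-1/2}$, we have $m_{t_i}=u_{t_i}(1+O(\omega))$. In particular $t_6\le n-1$.

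The averages of $\log(\varrho_j/c)$ over $[t_0,t_2)$ and over $[t_4,t_6)$ are therefore $O(\omega/J)$. By monotonicity,
\[
c-M\omega/J\le\varrho_{3J}\le\varrho_{4J}\le c+M\omega/J.
\]
Convexity gives $\varrho_0\ge4\varrho_{3J}-3\varrho_{4J}$, whence
\begin{equation}\label{flat}
|\varrho_j-c|\le M\omega/J,\qquad0\le j\le4J.
\end{equation}
This proves the bound on $|c-b|$ and shows that $b>1$. So $m$ is nonincreasing. Also $m_J\ge m_0/M$ by (\ref{flat}), and hence $\max m_j=m_0\le M/\sqrt J$. Moreover
\begin{equation}\label{tilde}
\tilde d=d+(c-b)Bm,\qquad\tilde g=g+(c-b)\Lambda Bm.
\end{equation}
Since $\Lambda Bu=u/(c^2-1)$ and $\|m-u\|\le2\omega$, this proves (\ref{dec}).

{\it Step 2: the bound on $\Delta$.} We have $\|B^Jm\|\le e^{-1}+\omega\le1/2$, so Lemma \ref{shape}(1) gives $\|B^im\|\le2^{-\lfloor i/J\rfloor}$. Put $\pi_i=\min(\omega,2^{-\lfloor i/J\rfloor})$. By Lemma \ref{geom} and (\ref{tilde}),
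\[
\|B^ig\|\le\pi_i,\qquad\|B^i\tilde g\|\le M\pi_i,\qquad\sum_i\pi_i^2\le MJ\omega^2\log(e/\omega).
\]
Since $\varrho_j\ge b$, all entries of $\tilde d$ are nonnegative. Consequently $\tilde g_j^2\ge w^{2J}\sum_{l<J}\tilde d_{j+l}^2$. Summing over $j\ge i$ gives
\[
\|B^{i+J}\tilde d\|\le M\pi_i/\sqrt J.
\]
For $j<J$, (\ref{flat}) gives $\tilde d_j=(\varrho_j-b)m_{j+1}\le M\omega m_{j+1}/J$. Together with $\pi_i\le2\pi_{i+J}$ and (\ref{tilde}), these bounds yield
\begin{equation}\label{dtail}
\|B^i\tilde d\|+\|B^id\|\le M\pi_i/\sqrt J,\qquad i\ge0.
\end{equation}
The case $i=0$ is the bound on $\|d\|$. Substitution in (\ref{Delta}) gives $\Delta\le M\omega\log(e/\omega)$.

{\it Step 3: the bound on $\nu$.} From $c\tilde g_j=\tilde g_{j+1}+\tilde d_j$ we get $\tilde g_{j-l}\ge w^l\tilde g_j\ge0$. So $\tilde g_j\le M\|\tilde g\|/\sqrt J\le M\omega/\sqrt J$ for $j\ge J$. For $j<J$, (\ref{dtail}) gives
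\[
\tilde g_j\le\tilde g_J+\sum_{l<J}\tilde d_l,\qquad\sum_{l<J}\tilde d_l\le\frac{M\omega}J\sum_{l<J}m_{l+1}\le\frac{M\omega}{\sqrt J},
\]
where the second estimate uses the pointwise bound on $\tilde d_l$ from Step 2. Finally, $|g_j-\tilde g_j|\le|c-b|m_0/(c-1)\le M\omega/\sqrt J$. Thus $\nu\le M/\sqrt J$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{rank}]
It suffices to show that every subsequence has a further one along which $\omega\to0$. Let $\ell=\operatorname{tr}H^2=\sum jm_j^2$.

Suppose that $\ell$ is bounded. Then $m$ converges in norm along a subsequence. By Lemma \ref{shape}, $1\le r_t/r_{t+1}\le1+1/t$, so the limit satisfies $m_{j+1}^2=m_jm_{j+2}$ for all $j$. A nonnegative unit vector with this property equals some $u^{(w)}$. Hence $\omega\to0$.

Suppose now that $\ell\to\infty$. Let $m^*=\max m_j$ and $N=\#\{j:m_j\ge m^*/2\}$, so that $N\le4/(m^*)^2$. By log-concavity, $m_j\le2^{-k}m^*$ at distance at least $kN$ from a mode. Therefore
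\[
\sqrt{\mu_1\ell}=\|H\|\le\sum_jm_j\le4Nm^*\le16/m^*.
\]
Since eventually $\mu_1\ge1/3$, the unimodal functions $f_n(y)=\sqrt\ell\,m_{\lfloor\ell y\rfloor}$ are uniformly bounded. Markov's inequality gives $\|B^{\lceil4\ell\rceil}m\|\le1/2$, so $\int_y^\infty f_n^2\le Me^{-y/M}$ by Lemma \ref{shape}(1). By Helly's theorem, a subsequence converges pointwise, and hence in $L^2((1+y)dy)$, to a unimodal function $f$ with $\int f^2=1$.

The matrix $H/\sqrt\ell$ has the same nonzero singular values as the integral operator on $L^2(0,\infty)$ with kernel $\sqrt\ell\,m_{\lfloor\ell y\rfloor+\lfloor\ell z\rfloor+1}$. At each point this kernel equals $f_n(y+z)$ or $f_n(y+z+1/\ell)$, so it converges in $L^2$ to $f(y+z)$. As $\mu_1+\mu_2\to1$, the limit operator has rank at most two.

Kronecker's theorem \cite[Chapter 1]{Pel} states that, if the operator with kernel $f(y+z)$ has finite rank, then $f$ is almost everywhere a finite linear combination of functions $y^ke^{-sy}$ with $\operatorname{Re}s>0$. So $f$ vanishes on no interval. Being unimodal, it is positive on $(0,\infty)$.

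The piecewise linear interpolants of $j/\ell\mapsto\log(\sqrt\ell\,m_j)$ are concave. They therefore converge locally uniformly on $(0,\infty)$ to $\log f$, which is thus continuous and hence smooth, and their slopes converge too. With $\varrho_j=m_j/m_{j+1}$, this gives
\[
\ell(\varrho_{\lfloor\ell y\rfloor}-1)\to-f'(y)/f(y).
\]
By Lemma \ref{shape}(1), the limit is nondecreasing and convex. If it were not constant, it would tend to $+\infty$, and $f$ would decay faster than every exponential. This is impossible for a nonzero exponential polynomial. Hence $f(y)=\sqrt{2s}\,e^{-sy}$ for some $s>0$, and $\omega\le\|m-u^{(\exp(-s/\ell))}\|\to0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Anderson} Anderson, T. W. (1959). On asymptotic distributions of estimates of parameters of stochastic difference equations. {\it Annals of Mathematical Statistics}, {\bf30}, 676--687.

\bibitem{Ben} Bentkus, V. (2005). A Lyapunov-type bound in $\mathbb R^d$. {\it Theory of Probability and Its Applications}, {\bf49}, 311--323.

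\bibitem{Blu} Blumensaat, K. S. (2026). Asymptotics of an explosive autoregression under dependence. arXiv:2606.09531.

\bibitem{CW} Chan, N. H. and Wei, C. Z. (1987). Asymptotic inference for nearly nonstationary AR(1) processes. {\it Annals of Statistics}, {\bf15}, 1050--1063.

\bibitem{JWY} Jiang, H., Wan, Y. and Yang, G. (2022). Deviation inequalities and Cram\'er-type moderate deviations for the explosive autoregressive process. {\it Bernoulli}, {\bf28}, 2634--2662.

\bibitem{JYY} Jiang, H., Yu, M. and Yang, G. (2014). Asymptotic distributions related to mildly-explosive second order autoregressive models. arXiv:1409.8571.

\bibitem{LXY} Lui, Y. L., Xiao, W. and Yu, J. (2021). Mildly explosive autoregression with anti-persistent errors. {\it Oxford Bulletin of Economics and Statistics}, {\bf83}, 518--539.

\bibitem{Mag} Magdalinos, T. (2012). Mildly explosive autoregression under weak and strong dependence. {\it Journal of Econometrics}, {\bf169}, 179--187.

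\bibitem{MP} Magdalinos, T. and Petrova, K. (2024, revised 2025). OLS limit theory for drifting sequences of parameters on the explosive side of unity. Federal Reserve Bank of New York Staff Report 1113.

\bibitem{ML} Meier, L. and Luenberger, D. G. (1967). Approximation of linear constant systems. {\it IEEE Transactions on Automatic Control}, {\bf12}, 585--588.

\bibitem{NP} Nabeya, S. and Perron, P. (1994). Local asymptotic distributions related to the AR(1) model with dependent errors. {\it Journal of Econometrics}, {\bf62}, 229--264.

\bibitem{Pel} Peller, V. V. (2003). {\it Hankel Operators and Their Applications}. Springer, New York.

\bibitem{PL} Phillips, P. C. B. and Lee, J. H. (2015). Limit theory for VARs with mixed roots near unity. {\it Econometric Reviews}, {\bf34}, 1035--1056.

\bibitem{PM} Phillips, P. C. B. and Magdalinos, T. (2007). Limit theory for moderate deviations from a unit root. {\it Journal of Econometrics}, {\bf136}, 115--130.

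\bibitem{Shin} Shin, K. (2024). OLS asymptotics along drifting parameter sequences for AR(2) processes. Thesis, Yale University.

\bibitem{Sra} Sra, S. (2018). New concavity and convexity results for symmetric polynomials and their ratios. arXiv:1803.10141.

\bibitem{White} White, J. S. (1958). The limiting distribution of the serial correlation coefficient in the explosive case. {\it Annals of Mathematical Statistics}, {\bf29}, 1188--1197.

\end{thebibliography}
\end{document}
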